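# Safe Policy Optimization for Unknown Nonsmooth Systems: Tight Bounds on the Cost of Model Error and Safety

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuning a model predictive controller on an imperfectly known plant requires closed-loop experiments, which are costly and may violate constraints. The scheme of Zuliani, Balta and Lygeros approaches Goldstein critical points of a penalized cost, with no rate and no feasibility guarantee. We give an algorithm for arbitrary Lipschitz closed loops that, from a strictly feasible start, never runs an infeasible experiment. It finds a feasible $(\delta,\varepsilon)$-Fritz-John point using

$$O\left(\frac{(L^2+n\sigma^2)\Delta}{\delta\varepsilon^3}+\frac L\varepsilon\log\Big(1+\frac{\delta\varepsilon}{\kappa_0}\Big)\right)$$

noise-free experiments in expectation. Here $L$ is the Lipschitz constant, $\sigma$ the error of the model-based gradient, $n$ the number of states and inputs, $\Delta$ the initial suboptimality, and $\kappa_0$ the initial safety margin. For small $\varepsilon$, we prove that no randomized algorithm improves any of the three terms by more than a constant factor.

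## 1 Introduction

In policy optimization, the parameters of a controller are adjusted to reduce a closed-loop cost. When the controller is a model predictive controller (MPC), this cost is nonsmooth and nonconvex. When the model is also inexact, the cost and the constraints can be evaluated only through *rollouts* on the plant.

Zuliani et al. (2025) address this problem by mixing a model-based gradient with a zeroth-order estimate. For data definable in an o-minimal structure, their main theorem gives convergence to a Goldstein Fritz-John $\delta$-critical point for the constraint $P(\theta)=0$, where $P\ge0$ is a penalty. The radius $\delta$ is fixed, there is no rate, and the weight of the model must vanish. The criticality condition does not imply feasibility, and it holds at every feasible point because such points minimize $P$. The authors leave safety and KKT conditions open.

We strengthen that theorem in three ways.

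1. Given a strictly feasible initial controller, every rollout is feasible, and the output satisfies a Fritz-John condition with complementary slackness. The number of rollouts is bounded explicitly in terms of the model error, without definability (Theorem 1).
2. The bound is optimal among all randomized algorithms. Model error costs order $n\sigma^2\Delta/(\delta\varepsilon^3)$ rollouts, while safety costs only an additive term logarithmic in the margin (Theorem 2).
3. In the limit we obtain Clarke Fritz-John points, and KKT points under a constraint qualification (Corollary 1).

**Related work:** Zhang et al. (2020), Davis et al. (2022) and Cutkosky et al. (2023) find Goldstein stationary points with $O(L^2\Delta\delta^{-1}\varepsilon^{-3})$ gradients. Kornowski (2026) proves this optimal for zero-respecting methods. With function values the known rate is larger by the parameter dimension $n_\theta$ (Kornowski and Shamir, 2024). Buzaglo and Kornowski (2026) extend it to known convex constraints up to a logarithm, and Zhang et al. (2026) give a lower bound for noisy value oracles. To our knowledge, $\tilde O(n_\theta L^2\Delta\delta^{-1}\varepsilon^{-3})$ is the best published rate applicable to the penalized problem. We replace $n_\theta L^2$ by $L^2+\min\{n,n_\theta\}\sigma^2$ and add safety.

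Grimmer and Jia (2025) handle Lipschitz inequality constraints through a merit function that we adapt. They use exact gradients and may query infeasible points. Usmanova et al. (2020) obtain safe queries from noisy values with a logarithmic barrier, at a slower rate and for a smoothed problem.

Evaluating model gradients along measured trajectories goes back at least to Abbeel et al. (2006). He et al. (2024) and Chayti et al. (2026) combine prior gradient information with zeroth-order estimates in smooth problems. Zuliani et al. (2026) identify a parametric plant under persistent excitation. Levine and Abbeel (2014) and Pfrommer et al. (2023) fit local linear models using input noise, and Vemula et al. (2019) compare exploration in parameter and action space. We also fit local models, but allow nonsmooth plants and perturb only the parameter.

**Notation:** $\mathbb B$ is the closed Euclidean unit ball, and $U(\cdot)$ denotes a uniform distribution. For a convex set $\Theta$, we write $\Pi_\Theta$ for the projection, $\mathcal N_\Theta$ for the normal cone, and $\Theta_\delta=\Theta+\delta\mathbb B$. Matrix norms are operator norms unless marked $F$, and $a_+=\max\{a,0\}$.

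**Outline:** Sections 2 and 3 state the problem, and Sections 4 and 5 construct two gradient estimates. Section 6 analyzes the algorithm, and Section 7 proves the lower bounds.

## 2 Preliminaries

### 2.1 Generalized gradients

The Clarke subdifferential $\partial_cF(\theta)$ of a locally Lipschitz function is the convex hull of the limits of gradients at points tending to $\theta$. Any null set of points may be excluded. The map $\partial_cF$ is locally bounded and outer semicontinuous (Clarke, 1990). The Goldstein subdifferential is the compact convex set

$$\partial_\delta F(\theta)=\operatorname{co}\bigcup_{\vartheta\in\theta+\delta\mathbb B}\partial_cF(\vartheta).$$

For a Lipschitz map $F$, the average $F^h(\theta)=\mathbb E_{v\sim U(\mathbb B)}F(\theta+hv)$ is continuously differentiable, with $\nabla F^h(\theta)=\mathbb E\nabla F(\theta+hv)$.

### 2.2 Stationary points under inequality constraints

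Consider the problem

$$\operatorname*{minimize}_{\theta\in\Theta}\ \mathcal C(\theta)\quad\text{subject to}\quad\mathcal H(\theta)\le0.\tag{1}$$

The following notion is adapted from Grimmer and Jia (2025).

**Definition 1.** A feasible $\theta$ is a *$(\delta,\varepsilon)$-Fritz-John (FJ) point* if there are $\lambda_0,\lambda_1\ge0$ with $\lambda_0+\lambda_1=1$ and a point $\vartheta\in\Theta\cap(\theta+\delta\mathbb B)$ such that

$$\operatorname{dist}\big(0,\ \lambda_0\partial_\delta\mathcal C(\theta)+\lambda_1\partial_\delta\mathcal H(\theta)+\mathcal N_\Theta(\vartheta)\big)\le\varepsilon,$$

and $\lambda_1=0$ unless $\max_{\theta+\delta\mathbb B}\mathcal H\ge-2\delta\varepsilon$.

Like the gradients, the normal vector may come from a point within distance $\delta$. Buzaglo and Kornowski (2026) require $\vartheta=\theta$. For $\delta=\varepsilon=0$, Definition 1 is the Clarke Fritz-John condition with complementary slackness.

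## 3 Problem Formulation

Starting from a fixed $x_0$, the closed loop is

$$x_{t+1}=f(x_t,u_t),\qquad u_t=\operatorname{MPC}(x_t,\theta),\qquad t=0,\dots,T-1,$$

with $x_t\in\mathbb R^{n_x}$, $u_t\in\mathbb R^{n_u}$ and $\theta\in\mathbb R^{n_\theta}$. The policy is known and $f$ is not. Put $z_t=(x_t,u_t)$, $n=n_x+n_u$ and $m=\min\{n,n_\theta\}$.

We study (1) with $\mathcal C(\theta)=C(x(\theta),u(\theta))$ and $\mathcal H(\theta)=H(x(\theta),u(\theta))$, where $C$ and $H$ are known. For example, $H$ may be the largest signed distance of a state to the constraint set.

A rollout selects $\theta\in\Theta_\delta$ and returns $(x(\theta),u(\theta))$ exactly. It is *safe* if $\mathcal H(\theta)\le0$. We count rollouts only, not computations with known functions.

**Assumption 1.** The set $\Theta$ is compact and convex. The maps $f,C,H$ are locally Lipschitz, and so is $\operatorname{MPC}$ on $\mathbb R^{n_x}\times O$ for an open set $O\supset\Theta_\delta$.

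Let $L$ be a known Lipschitz constant of $\mathcal C$ and $\mathcal H$ on $\Theta_\delta$. Let $\Lambda\ge1$ be a known Lipschitz constant of $\theta\mapsto(x,u,\mathcal C,\mathcal H)$ on $\Theta_\delta$. We take $\Lambda$ to be a Lipschitz constant of $f,\operatorname{MPC},C,H$ as well, over the states within distance one of a closed-loop state and the inputs the policy returns there. A crude $\Lambda$ suffices, since it will not affect the number of rollouts.

**Assumption 2.** A point $\theta_0\in\Theta$ is given with $\mathcal H(\theta_0)\le-\kappa_0<0$ and $\mathcal C(\theta_0)-\min_\Theta\mathcal C\le\Delta$.

## 4 Model-based Gradient Estimation

Given a model $g$ of $f$, Zuliani et al. (2025) propagate generalized Jacobians along the measured trajectory, starting from $J_{x_0}=0$:

$$J_{u_t}=J_{\mathrm{MPC},x}J_{x_t}+J_{\mathrm{MPC},\theta},\qquad J_{x_{t+1}}=J_{g,x}J_{x_t}+J_{g,u}J_{u_t},\qquad J_{\mathcal C}=J_{C,x}J_x+J_{C,u}J_u.\tag{2}$$

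The estimate $J_{\mathcal H}$ is formed in the same way. Our upper bound uses only the following property.

**Assumption 3.** The maps $J_{\mathcal C},J_{\mathcal H}$ are measurable and computable from one rollout. For a known $\sigma\in[0,L]$, they are within distance $\sigma$ of $\nabla\mathcal C,\nabla\mathcal H$ almost everywhere on $\Theta_\delta$.

Without a useful model one can take $J_{\mathcal C}=J_{\mathcal H}=0$ and $\sigma=L$.

The algorithm works with $L$-Lipschitz merit functions

$$\Phi=\max\{\mathcal C-c_1,\ \mathcal H-c_2\},\qquad c_1,c_2\in\mathbb R.$$

Let $J_\Phi$ be $J_{\mathcal C}$ where the first entry attains the maximum, and $J_{\mathcal H}$ elsewhere. Wherever all three functions are differentiable, $\nabla\Phi$ is the gradient of any maximal entry. Hence $\|J_\Phi-\nabla\Phi\|\le\sigma$ almost everywhere.

## 5 Model-free Gradient Estimation

The bias of $J_\Phi$ must be removed using data. We show that $m+1$ rollouts determine a smoothed gradient to any prescribed accuracy, with no smoothness or excitation assumption.

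Fix $y\in\Theta$, $\rho\in(0,\delta/3]$ and an integer $S$. Draw independently

$$\vartheta\sim U(y+\rho\mathbb B),\qquad h\sim U\{2^{-j}\rho:1\le j\le S\},\qquad v_1,\dots,v_m\sim U(\mathbb B),\tag{3}$$

and roll out $\vartheta$ and each $\vartheta+hv_i$. For $w\in\mathbb B$ write

$$\zeta_t(w)=\frac{z_t(\vartheta+hw)-z_t(\vartheta)}h,\qquad \xi_t(w)=\frac{x_{t+1}(\vartheta+hw)-x_{t+1}(\vartheta)}h.$$

Let $\hat A_t$ minimize $\sum_i\|\xi_t(v_i)-A\zeta_t(v_i)\|^2$ over $\|A\|\le2\Lambda$, with ties broken by least Frobenius norm. Let $\hat\Phi(\theta)$ be the merit of the simulated trajectory

$$\hat x_0=x_0,\qquad\hat u_t=\operatorname{MPC}(\hat x_t,\theta),\qquad\hat x_{t+1}=x_{t+1}(\vartheta)+\hat A_t\big(\hat z_t-z_t(\vartheta)\big).$$

Define $\hat J$ as the projection onto $L\mathbb B$ of the vector with entries $[\hat\Phi(\vartheta+he_l)-\Phi(\vartheta)]/h$, $l=1,\dots,n_\theta$.

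**Lemma 1.** *For every $\beta\in(0,L]$ there is an explicit $S$, depending only on $\beta,L,\Lambda,n_\theta,T,\delta$, such that $\mathbb E\|\hat J-\nabla\Phi^h(\vartheta)\|^2\le\beta^2$.*

*Proof.* Set

$$\gamma=\frac{\beta^2}{16L^2},\qquad\chi=\frac{2Tn_\theta^2}\gamma,\qquad c_\star=7\chi n_\theta(2\Lambda)^{2T+3},\qquad\tau=\frac{\min\{\beta/2,1,1/\delta\}}{c_\star},$$

and $S=\lceil(n_\theta+2)^3(27\Lambda/\tau)^{n_\theta+2}/\gamma\rceil$. The map $Z=(x,u,\Phi)$ is $\Lambda$-Lipschitz. Let $M=\nabla Z^h(\vartheta)$, and let $M_t,M_t'$ be its row blocks for $z_t,x_{t+1}$. By Lemma 9 in Appendix A, with probability at least $1-\gamma$,

$$\|Z(\vartheta+hw)-Z(\vartheta)-hMw\|\le\tau h\quad\text{for all }w\in\mathbb B.\tag{4}$$

*The probes are well conditioned.* Condition on $(\vartheta,h)$. Let $V=[v_1\cdots v_m]$, and let $Q_t$ have $m$ orthonormal columns whose span contains the rows of $M_t$. The smallest singular value of $Q_t^\top V$ is at least $m^{-1/2}$ times the least distance from a column to the span of the others. One-dimensional marginals of $U(\mathbb B)$ have density at most $\sqrt{n_\theta}$. So each such distance is below $\sqrt m/\chi$ with probability at most $2\sqrt{mn_\theta}/\chi$. By a union bound, with probability at least $1-\gamma$,

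$$\|bV\|\ge\|b\|/\chi\quad\text{for all }t\text{ and all }b\text{ in the row space of }M_t.\tag{5}$$

We now work on the event that (4) and (5) hold.

*An accurate linear model exists.* Since $f$ is Lipschitz, $\|\xi_t(w)\|\le\Lambda\|\zeta_t(w)\|$. With (4) and homogeneity, this gives for all $w$

$$\|M_t'w\|\le\Lambda\|M_tw\|+2\Lambda\tau\|w\|\le\|(2\Lambda M_tw,\,3\Lambda\tau w)\|.$$

As in Douglas (1966), the map $(2\Lambda M_tw,3\Lambda\tau w)\mapsto M_t'w$ extends to a linear contraction $[K_1\ K_2]$. Then $A_t=2\Lambda K_1$ satisfies $\|A_t\|\le2\Lambda$ and $\|M_t'-A_tM_t\|\le3\Lambda\tau$. By (4), $\|\xi_t(w)-A_t\zeta_t(w)\|\le6\Lambda\tau$ on $\mathbb B$.

*The fitted model is accurate.* The residual of $\hat A_t$ is at most that of $A_t$, so

$$\|(\hat A_t-A_t)[\zeta_t(v_1)\cdots\zeta_t(v_m)]\|_F\le12\Lambda\tau\sqrt m.$$

By (4), $\|(\hat A_t-A_t)M_tV\|_F\le16\Lambda\tau\sqrt m$. By (5), $\|(\hat A_t-A_t)M_t\|\le16\chi\Lambda\tau\sqrt m$. Using (4) again,

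$$\|\xi_t(w)-\hat A_t\zeta_t(w)\|\le\nu:=26\chi\Lambda\tau\sqrt m\quad\text{for all }w\in\mathbb B.$$

*The simulation is accurate.* For $\theta\in\vartheta+h\mathbb B$ let $E_t=\|\hat x_t-x_t(\theta)\|$. While $E_t\le1$, we have $\|\hat z_t-z_t(\theta)\|\le2\Lambda E_t$ and $E_{t+1}\le4\Lambda^2E_t+\nu h$. Induction gives $\sum_{t\le T}E_t\le(2\Lambda)^{2T}\nu h\le c_\star\tau h\le1$. Hence

$$|\hat\Phi(\theta)-\Phi(\theta)|\le2\Lambda^2(2\Lambda)^{2T}\nu h.$$

Combining this with (4) for $w=e_l$ yields $\|\hat J-\nabla\Phi^h(\vartheta)\|\le c_\star\tau\le\beta/2$.

If (4) or (5) fails, the error is at most $2L$. The mean squared error is therefore at most $\beta^2/4+8L^2\gamma\le\beta^2$. ∎

## 6 Proposed Algorithm

We keep the model at full weight and correct it occasionally, in the manner of randomized debiasing (Rhee and Glynn, 2015). Draw the variables (3) and an independent $b\sim\mathrm{Bernoulli}(1/m)$, and set

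$$d(y,\rho)=J_\Phi(\vartheta+hv_1)+mb\Big(\hat J-\frac1m\sum_{i=1}^mJ_\Phi(\vartheta+hv_i)\Big).\tag{6}$$

This takes one rollout if $b=0$ and $m+1$ otherwise, hence two on average.

Given $\varepsilon\in(0,L]$ and a failure probability $\pi\in(0,1)$, let

$$G^2=20L^2+6m\sigma^2,\quad\beta=\min\Big\{\frac\varepsilon8,\frac L{\sqrt m}\Big\},\quad\alpha=\frac\varepsilon{4G^2},\quad K=\Big\lceil\frac{32G^2}{\varepsilon^2}\Big\rceil,\quad I=\Big\lceil\frac{32\Delta}{\pi\delta\varepsilon}\Big\rceil,$$

and take $S$ from Lemma 1.

**Algorithm 1.** For epochs $j=0,\dots,I-1$:

1. Set $y=\theta_j$, $p=0$, $\ell=0$ and $\mathcal P_j=\{p'\in\mathbb B:\theta_j+\delta p'/2\in\Theta\}$.
2. Set $\kappa=\min\{-\mathcal H(y),\delta\varepsilon\}$, $r=\kappa/(4L)$ and $\Phi=\max\{\mathcal C-\mathcal C(y),\mathcal H+\kappa\}$. Roll out $y+rp$.
3. If $\Phi(y+rp)\le-\varepsilon r/4$, *accept*: set $y\leftarrow y+rp$ and $\ell\leftarrow\ell+r$.
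4. Otherwise *reject*: draw $s\sim U[0,1]$, set $\rho=\varepsilon r/(16L)$, and update $p\leftarrow\Pi_{\mathcal P_j}[p-\alpha\,d(y+srp,\rho)]$.
5. End the epoch with $\theta_{j+1}=y$ if $\ell\ge\delta/4$, in which case we call it *complete*, or if it has had $K$ rejections. Otherwise return to step 2.

Output $\theta_j$ for a uniformly random $j\in\{0,\dots,I-1\}$.

Sampling a gradient on a rejected segment comes from Zhang et al. (2020) and Davis et al. (2022). Learning the direction online comes from Cutkosky et al. (2023), and anchoring the direction set from Buzaglo and Kornowski (2026). Here the margin sets the step length, while the learned direction is retained over a distance of order $\delta$. Short steps thus ensure safety without forcing the direction to be learned again.

### 6.1 Safe Convergence to a Fritz-John Point

**Theorem 1.** *Under Assumptions 1–3, every rollout of Algorithm 1 is safe. The output is feasible, and it is a $(\delta,\varepsilon)$-FJ point with probability at least $1-\pi$. The expected number of rollouts is at most*

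$$2+3IK+\frac{16L\Delta}{\delta\varepsilon^2}+\frac{17L}\varepsilon\log\Big(1+\frac{\delta\varepsilon}{\kappa_0}\Big).$$

*For $\pi=1/4$ and $\varepsilon\le\min\{L,\Delta/\delta\}$, this is at most an absolute constant times*

$$\frac{(L^2+n\sigma^2)\Delta}{\delta\varepsilon^3}+\frac L\varepsilon\log\Big(1+\frac{\delta\varepsilon}{\kappa_0}\Big).\tag{7}$$

The proof rests on three lemmas. The first describes the estimator (6). Let $\tilde\Phi(y)=\mathbb E\,\Phi(\vartheta+hv_1)$ under (3). This function is continuously differentiable and within $2L\rho$ of $\Phi$. Its gradient is an average of $\nabla\Phi$ against a density on $y+2\rho\mathbb B$.

**Lemma 2.** *We have $\|\mathbb E\,d(y,\rho)-\nabla\tilde\Phi(y)\|\le\beta$ and $\mathbb E\|d(y,\rho)\|^2\le G^2$.*

*Proof.* The model terms cancel in expectation, so $\mathbb Ed=\mathbb E\hat J$. Since $\nabla\tilde\Phi(y)=\mathbb E\nabla\Phi^h(\vartheta)$, Lemma 1 gives the first claim.

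Given $(\vartheta,h)$, the vectors $\nabla\Phi(\vartheta+hv_i)$ are independent, with mean $\nabla\Phi^h(\vartheta)$ and norm at most $L$. The bracket in (6) therefore has second moment at most $3(\beta^2+L^2/m+\sigma^2)$. As $\|J_\Phi\|\le2L$ almost everywhere,

$$\mathbb E\|d\|^2\le8L^2+6m(\beta^2+L^2/m+\sigma^2)\le G^2.\qquad∎$$

Next, nonstationarity provides one direction that serves for a whole epoch. Let $\mathcal D_j=\partial_\delta\mathcal C(\theta_j)$ if $\max_{\theta_j+\delta\mathbb B}\mathcal H<-2\delta\varepsilon$. Otherwise let $\mathcal D_j=\operatorname{co}(\partial_\delta\mathcal C(\theta_j)\cup\partial_\delta\mathcal H(\theta_j))$.

**Lemma 3.** *If $\theta_j$ is feasible but not a $(\delta,\varepsilon)$-FJ point, some $p^*\in\mathcal P_j$ satisfies $\langle\zeta,p^*\rangle\le-\varepsilon$ for all $\zeta\in\mathcal D_j$.*

*Proof.* Fix $\zeta\in\mathcal D_j$, and let $p$ minimize $\langle\zeta,\cdot\rangle$ on $\mathcal P_j$. Since $0\in\mathcal P_j$ is interior to $\mathbb B$, the sum rule for normal cones gives

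$$\zeta+\nu+\lambda p=0,\qquad\nu\in\mathcal N_\Theta(\theta_j+\delta p/2),\qquad\lambda\ge0,\qquad\lambda(1-\|p\|)=0.$$

By hypothesis $\|\zeta+\nu\|>\varepsilon$, so $\|p\|=1$ and $\lambda>\varepsilon$. Also $\langle\nu,p\rangle\ge0$, because $\theta_j\in\Theta$. Thus $\langle\zeta,p\rangle<-\varepsilon$. The minimax theorem on $\mathcal D_j\times\mathcal P_j$ gives $p^*$. ∎

The last lemma adapts the perceptron argument of Novikoff (1962).

**Lemma 4.** *All rollouts are safe, and every epoch ends. Given the past, an epoch whose starting point is not a $(\delta,\varepsilon)$-FJ point is complete with probability at least $1/2$.*

*Proof.* An accepted step from $y$ to $y^+$ satisfies

$$\mathcal C(y^+)\le\mathcal C(y)-\frac{\varepsilon\kappa}{16L},\qquad-\mathcal H(y^+)\ge\Big(1+\frac\varepsilon{16L}\Big)\kappa.\tag{8}$$

So $\kappa$ and $r$ are positive and nondecreasing, and every epoch ends.

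In step 2 we have $\ell+r\le\delta/2$. Hence $y+rp$ is a convex combination of $\theta_j$ and points of $\theta_j+\frac\delta2\mathcal P_j$, and it lies in $\Theta$. All rollouts of the iteration lie in the ball $y+2r\mathbb B$, which is contained in $\theta_j+\delta\mathbb B$. On this ball, $\mathcal H\le\mathcal H(y)+\kappa/2<0$. This proves safety.

If the second entry of $\Phi$ is maximal at a point of that ball, then $\mathcal H+\kappa\ge\mathcal C-\mathcal C(y)\ge-\kappa/2$ there, so $\mathcal H\ge-2\delta\varepsilon$. Consequently $\nabla\tilde\Phi(y+srp)\in\mathcal D_j$ for all $s\in[0,1]$.

Take $p^*$ from Lemma 3, and condition on the history up to a rejection. Lemma 2 gives $\mathbb E\langle d,p^*\rangle\le-\varepsilon+\beta$. Since $\Phi(y)=0$ and $\Phi(y+rp)>-\varepsilon r/4$, it also gives

$$\mathbb E\langle d,p\rangle\ge\frac{\tilde\Phi(y+rp)-\tilde\Phi(y)}r-\beta\ge-\frac\varepsilon4-\frac{4L\rho}r-\beta=-\frac\varepsilon2-\beta.$$

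Therefore $\mathbb E\langle d,p-p^*\rangle\ge\varepsilon/4$, and the updated direction satisfies

$$\mathbb E\|p^+-p^*\|^2\le\|p-p^*\|^2-\frac{\alpha\varepsilon}2+\alpha^2G^2=\|p-p^*\|^2-\frac{\varepsilon^2}{16G^2}.$$

Accepted steps leave $p$ unchanged, and initially $\|p-p^*\|\le1$. The expected number of rejections in the epoch is thus at most $16G^2/\varepsilon^2\le K/2$. Markov's inequality concludes the proof. ∎

**Proof of Theorem 1.** Safety and feasibility follow from Lemma 4. A complete epoch lowers $\mathcal C$ by at least $\delta\varepsilon/16$, and no epoch raises it. There are thus at most $16\Delta/(\delta\varepsilon)$ complete epochs. By Lemma 4, the expected number of $j<I$ for which $\theta_j$ is not a $(\delta,\varepsilon)$-FJ point is at most $32\Delta/(\delta\varepsilon)\le\pi I$. This proves the probability bound.

By (8), at most $1+(17L/\varepsilon)\log(1+\delta\varepsilon/\kappa_0)$ steps are accepted with $\kappa<\delta\varepsilon$. At most $16L\Delta/(\delta\varepsilon^2)$ are accepted with $\kappa=\delta\varepsilon$. Each accepted step costs one rollout, as does the evaluation of $\theta_0$. There are at most $IK$ rejections, each costing three rollouts in conditional expectation. ∎

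**Corollary 1.** *For $s=1,2,\dots$, run Algorithm 1 from $\theta_0$ with parameters $(\delta/s,\varepsilon/s,2^{-s})$. All rollouts are safe. Almost surely, every limit point $\bar\theta$ of the outputs is feasible and satisfies*

$$0\in\lambda_0\partial_c\mathcal C(\bar\theta)+\lambda_1\partial_c\mathcal H(\bar\theta)+\mathcal N_\Theta(\bar\theta),\qquad\lambda_1\mathcal H(\bar\theta)=0,$$

*for some $\lambda_0,\lambda_1\ge0$ with sum one. If $\mathcal H(\bar\theta)<0$ or $0\notin\partial_c\mathcal H(\bar\theta)+\mathcal N_\Theta(\bar\theta)$, then $\lambda_0>0$, so $\bar\theta$ is a KKT point.*

*Proof.* By Borel–Cantelli, all but finitely many outputs satisfy Definition 1. The multipliers and subgradients involved are bounded, and hence so are the normal vectors. Pass to a subsequence along which all of them converge. Outer semicontinuity of $\partial_c$ and $\mathcal N_\Theta$, with convexity of $\partial_c$, gives the inclusion. If $\lambda_1>0$, the last condition of Definition 1 forces $\mathcal H(\bar\theta)\ge0$. Either hypothesis in the final claim excludes $\lambda_1=1$. ∎

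The penalized problem of Zuliani et al. (2025) is the special case with objective $\mathcal C+P$ and $\mathcal H\equiv-1$, which needs no feasible controller to start. Corollary 1 then gives $0\in\partial_c(\mathcal C+P)(\bar\theta)+\mathcal N_\Theta(\bar\theta)$. This implies their condition for every $\delta>0$ at once. Like the stochastic approximation theorem that their proof invokes, it is a statement about limit points.

## 7 Lower Bounds

We now allow any randomized algorithm that knows all the data except $f$, performs rollouts in $\Theta_\delta$, and has unlimited computation.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $n_x\ge3$, $n_u\ge1$, $0\le\sigma\le L$, and*

$$\varepsilon\le c\min\Big\{\frac\Delta\delta,\ \frac{\delta L^2}{n\Delta}\Big\}.$$

*Consider the problems satisfying Assumptions 1–3 with these constants and the estimates (2). Suppose that on each of them, with probability at least $3/4$, an algorithm performs only safe rollouts and returns a $(\delta,\varepsilon)$-FJ point. Then on one of them its expected number of rollouts is at least $c$ times (7).*

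The hard problems are semialgebraic, hence definable, and their policy is an MPC of horizon one. Their $n_\theta$ and $T$ are polynomial in $n$ and $L^2\Delta/(\delta\varepsilon^3)$. Auxiliary symbols below are local to this section.

### 7.1 The cost of nonsmoothness and model error

We use a chain of variables that must be discovered in order (Carmon et al., 2020), arranged in stages as in Kornowski (2026). Our chain function differs from his, since it must hide later variables even when the current one is driven negative.

Take integers $1\le B\le D$ with $N=BD\ge64$, and put $\mu=D^{-1/2}$ and $\tau=\mu^3/2$. Identify the *links* $k=1,\dots,N$ with the pairs $(i,j)$, $i\le B$, $j\le D$, in lexicographic order. We call $i$ the stage. For $s\in\mathbb R^N$ write $y_i=s_{(i,D)}$. Let $a_j=1$ for $j<D$, let $a_D=\mu$, and let $\omega(y)=\min\{y+1,(3-y)_+\}$. Define

$$A_{(i,j)}(s)=a_js_{(i,j)}+j\mu^3+13(y_i-1)_++\mu\sum_{l<i}\omega(y_l),$$

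$$W(s)=2\mu\sum_i(y_i-1)_++\min\Big\{3\mu,\ \min_kA_k(s)\Big\}.$$

**Lemma 5.**

1. *$W$ is $16$-Lipschitz, $W(0)\ge0$, and $W(s)\le16\mu B$ if all $s_k\le7$.*
2. *On $U_k=\{s:s_k\le\tau,\ |s_l|\le\tau\text{ for }l>k\}$, the value $W(s)$ depends only on $s_1,\dots,s_k$.*
3. *Fix $i$. For almost every $s$ with all $s_k\ge-22$, with $y_l>3$ for $l<i$, and with $y_i\le5$, the derivatives $\partial_{(i,j)}W$ are nonnegative and vanish unless $s_{(i,j)}\le5$. Moreover, $\sum_j(\mu/a_j)\partial_{(i,j)}W\ge\mu$.*

*Proof.* (1) The gradient of each affine piece has norm at most $2\mu\sqrt B+1+13\le16$. The bounds on the values are immediate.

(2) Let $k=(i,j)$. On $U_k$ we have $(y_l-1)_+=0$ for $l\ge i$. So neither the first sum in $W$ nor $A_1,\dots,A_k$ involves later variables. For $j'>j$, we have $A_{(i,j')}-A_k\ge\mu^3-2\tau=0$. For $i'>i$, the identities $\omega(y_i)=y_i+1$ and $D\mu^3=\mu$ give $A_{(i',j')}-A_{(i,D)}\ge\mu^3-\tau>0$. The later terms can therefore be dropped from the minimum.

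(3) Near almost every $s$, we have $y_i\ne1$, all terms are affine, and one term attains the minimum throughout. Terms of earlier stages are at least $-22+26>3\mu$, so they are inactive. For $j<D$, the derivative $\partial_{(i,j)}W$ is $1$ if $A_{(i,j)}$ is the active term and $0$ otherwise. In the first case $s_{(i,j)}\le A_{(i,j)}\le3\mu$.

If $y_i>1$, then $\partial_{(i,D)}W\ge2\mu-\mu$. If $y_i<1$, then $A_{(i,D)}<2\mu$, so the active term belongs to stage $i$ or a later one. Either it is $A_{(i,j)}$ with $j<D$, in which case $\partial_{(i,D)}W=0$, or else $\partial_{(i,D)}W=\mu$. The claims hold in each case. ∎

We now hide the links. Fix an integer $q\ge1$, and set

$$Q=qN/64,\qquad M=\lceil32(Q+1)(30\sqrt N+1)^2/\tau^2\rceil.$$

The parameter $\theta$ consists of $N$ groups of $M$ blocks $\theta^t\in\mathbb R^q$. Independently for each link $k$, draw a uniform block $t_k$ of group $k$ and a uniform unit vector $w_k\in\mathbb R^q$. The other blocks are decoys. Define

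$$s_k(\theta)=\tfrac13\big(2\langle w_k,\theta^{t_k}\rangle-\|\theta^{t_k}\|\big),\qquad\mathcal C=-W\circ s,$$

$$\Theta=\{\theta:\|\theta^t\|\le21\text{ for all }t,\ \|\theta\|\le30\sqrt N\},\qquad\theta_0=0.$$

Each $s_k$ is concave and $1$-Lipschitz in its own block, so $\mathcal C$ is $16$-Lipschitz. Until the final rescaling, we take $\delta=1/3$.

**Lemma 6.** *If $\vartheta\in\Theta$ and $s_N(\vartheta)\le4$, then $\operatorname{dist}(0,\partial_{2/3}\mathcal C(\vartheta)+\mathcal N_\Theta(\vartheta))\ge\mu/84$.*

*Proof.* Let $i$ be the first stage with $y_i(\vartheta)\le4$. For each $k=(i,j)$, let $v$ have the block $(\mu/a_j)(21w_k-\vartheta^{t_k})$ at position $t_k$. Let its other blocks be zero. Then $\|v\|\le42\sqrt2$.

The map $s$ is a submersion wherever no block vanishes, so preimages of null sets are null. Lemma 5(3) therefore applies at almost every $\theta$ with $\|\theta-\vartheta\|<1$. When $s_k(\theta)\le5$, concavity gives

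$$\langle\nabla s_k(\theta),21w_k-\vartheta^{t_k}\rangle\ge7-s_k(\theta)-1\ge1,$$

where the gradient is taken in block $t_k$. Hence $\langle\zeta,v\rangle\le-\mu$ for all $\zeta\in\partial_{2/3}\mathcal C(\vartheta)$.

If $\|\vartheta\|=30\sqrt N$, the decoy part $\vartheta'$ of $\vartheta$ has larger norm than the remaining part. In that case replace $v$ by $v-\|v\|\vartheta'/\|\vartheta'\|$, which leaves $\langle\zeta,v\rangle$ unchanged. Now $\|v\|\le84$, and $v$ has nonpositive inner product with the gradient of every active constraint of $\Theta$. These gradients generate $\mathcal N_\Theta(\vartheta)$ by Slater's condition. Cauchy–Schwarz gives the claim. ∎

We next realize $\mathcal C$ as a closed-loop cost. The state holds a clock, a progress variable $\psi$ starting at $1$, and an output. The policy sweeps twice through the blocks and applies the current block as its input. It is the horizon-one MPC that minimizes the squared distance of $u$ to that block. The model $g$ advances the clock and sets all other states to zero.

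Write $[a]=\min\{1,a_+\}$. In the first sweep the output is zero, and $\psi$ changes only at the blocks $t_k$, where

$$\psi\leftarrow\max\big\{\psi,\ (k+1)[2s_k/\tau-1],\ k[-2s_k/\tau-1]\big\}.$$

In the second sweep $\psi$ is constant, and the output is zero at decoys. Put $\gamma_k=[\psi+1-k]$. We use two versions of the plant.

- **Version A.** Here $q=\max\{n_u,n_x-3\}\ge n/8$. The output at $t_k$ is $\gamma_ks_k$, and $o_k$ is the sum of the outputs over group $k$. If $q>n_u$, each block is first shifted into the spare states, one entry per step.
- **Version B.** Here $q=1$, and each $w_k=1$ is known. The output at $t_k$ is $\gamma_k$. Each output is multiplied by $(2u-|u|)/3$, where $u$ is the input that produced it, and $o_k$ is the sum of these products over group $k$.

In both versions $o_k=\gamma_ks_k$, and $C=-W(o)$ is a known function of the trajectory. Linear interpolation between integer clock values makes all maps locally Lipschitz and semialgebraic.

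**Lemma 7.**

1. *The closed-loop cost is $-W\circ s$.*
2. *In version A, $J_{\mathcal C}=0$. In version B, $J_{\mathcal C}=\nabla\mathcal C$ almost everywhere. Here (2) is evaluated with Clarke Jacobians.*
3. *If $s_k(\theta)\le\tau/2$ and $\|\theta^{t_l}\|\le\tau/2$ for all $l>k$, the trajectory is unchanged when the links after $k$ are turned into decoys.*

*Proof.* (1) Let $k^*$ be the least $k$ with $s\in U_k$, or $N$ if there is none. If $k^*>1$, then $s\notin U_{k^*-1}$. So either $s_{k^*-1}>\tau$ or $|s_l|>\tau$ for some $l\ge k^*$. In every case $\psi\ge k^*$ after the first sweep, and hence $o_l=s_l$ for $l\le k^*$. If $k^*=N$, we are done. Otherwise $o$ and $s$ both lie in $U_{k^*}$, and Lemma 5(2) applies.

(2) The model gives $J_{x_t}=0$ for all $t$. This settles version A, whose cost depends only on states. In version B,

$$J_{\mathcal C}=-\sum_k\gamma_k\,\partial_kW(o)\,\nabla s_k.$$

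For almost every $\theta$, no block vanishes, no $|s_l|$ equals $\tau$, and $W$ is affine near $s$. If $k^*=N$, all $\gamma_k$ equal one. Otherwise $o$ and $s$ are interior to $U_{k^*}$. By Lemma 5(2), $W$ is then affine near $o$ with the same gradient as at $s$. This gradient is supported on $l\le k^*$, where $\gamma_l=1$.

(3) Under these conditions the later links do not change $\psi$, and $\psi\le k$. Hence $\gamma_l=0$ for $l>k$. ∎

**Lemma 8.** *In either version, an algorithm using at most $Q/4$ rollouts in expectation returns a point with $s_N\le\tau/2$ with probability at least $1/2$. Here the probability and expectation include the random plant.*

*Proof.* Consider an auxiliary game with a counter $k$, initially $1$, in which $t_1$ is disclosed. When $\theta$ is submitted with $s_k(\theta)>0$ and $k<N$, the game discloses $w_k$ and $t_{k+1}$ and increments the counter. In all cases it then returns the trajectory with the links after the current counter turned into decoys. This answer depends only on $\theta$, the disclosed data, and $\langle w_k,\theta^{t_k}\rangle$ for the current $k$.

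Call a submitted or returned point *lucky* if $\|\theta^{t_l}\|>\tau/2$ for some $l$ exceeding the counter when the point is chosen. By Lemma 7(3), the game agrees with the plant until a lucky point occurs. A point of $\Theta_\delta$ has at most $4(30\sqrt N+1)^2/\tau^2$ blocks of norm above $\tau/2$. In the game, each undisclosed $t_l$ remains uniform. By the choice of $M$, the first $\lfloor Q\rfloor+1$ points include a lucky one with probability at most $1/8$.

Passing link $k$ requires $\langle w_k,\theta^{t_k}\rangle>\|\theta^{t_k}\|/2$. Suppose $q\ge16$, and let $a=\lfloor q/8\rfloor$. Consider the first $a$ directions tested against $w_k$, counting the rollout that disclosed $t_k$. By rotation invariance, the coordinates of $w_k$ along adaptively chosen orthonormal directions have the same law as its first coordinates. Its projection on the span of the tested directions thus has expected squared norm at most $a/q\le1/8$. Passing within these tests requires squared norm above $1/4$, which has probability at most $1/2$.

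Hence, given the past, each link takes at least $q/16$ rollouts with probability at least $1/2$. For $q<16$ this is automatic. Comparison with a binomial variable and Chebyshev's inequality show that, with probability at least $7/8$, at least $N/4$ of the first $N-1$ links take this long. On that event, fewer than $Q$ rollouts cannot bring the counter to $N$.

By Markov's inequality, the algorithm uses fewer than $Q$ rollouts on the plant with probability at least $3/4$. All three events hold with probability at least $1/2$. The output is then not lucky while the counter is below $N$, so $s_N\le\tau/2$. ∎

### 7.2 The cost of safety

Take $T=1$, $\Theta=[0,2\delta]$, $\theta_0=0$ and $u=\theta$. The plant produces $x_1=(u,\varphi(u))$ with $\varphi$ unknown, and the model predicts $(u,0)$. Unused coordinates are zero. Writing $x_1=(x',x'')$, let

$$C=-2\varepsilon x',\qquad H=\max\{-\kappa_0-2\varepsilon x',\ Lx'-x''\}.$$

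In the *reference plant*, $\varphi$ is a large constant $Y$, so that $\mathcal H(\theta)=-\kappa_0-2\varepsilon\theta$ near $\Theta_\delta$. For $i\ge0$ put

$$\kappa_i=\kappa_0\Big(1+\frac{4\varepsilon}L\Big)^i,\qquad b_i=\frac{\kappa_i-\kappa_0}{2\varepsilon},\qquad b_i'=b_i+\frac{\kappa_i}{2L}.$$

For each $i$ with $b_i<\delta$, define *plant $i$* by $\varphi=Y$ on $(-\infty,b_i]$ and $\varphi=\kappa_0+(L+2\varepsilon)b_i'$ on $[b_i',\infty)$, with $\varphi$ affine in between. We take $Y$ larger than all these levels.

In plant $i$, the function $\mathcal H$ has slope $-2\varepsilon$ up to $b_i'$ and slope $L$ afterwards. The second entry of $H$ is active only where $\varphi$ is constant, so (2) is exact almost everywhere. All these plants therefore satisfy Assumptions 1–3 when $2\varepsilon\le L$ and $4\delta\varepsilon\le\Delta$.

Since $b_{i+1}=b_i+2\kappa_i/L$, plant $i$ has $\mathcal H(b_{i+1})=\kappa_i(1/2-\varepsilon/L)\ge0$. So plant $i$ has the same trajectories as the reference plant for $\theta\le b_i$, and is infeasible for $\theta>b_{i+1}$.

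**Proof of Theorem 2.** If $n\sigma^2\ge L^2$, use version A with $\ell=\sigma$. Otherwise use version B with $\ell=L$. Set

$$D=\Big\lfloor\Big(\frac\ell{1400\varepsilon}\Big)^2\Big\rfloor,\qquad B=\Big\lfloor\frac\Delta{3\delta\ell\mu}\Big\rfloor.$$

The hypothesis gives $\varepsilon\le c\min\{\Delta/\delta,\delta\ell^2/\Delta\}$, and hence $\varepsilon\le c\ell$. For small $c$ it follows that $1\le B\le D$, that $N\ge64$, and that $N=\Omega(\ell^2\Delta/(\delta\varepsilon^3))$.

Scale parameters by $3\delta$ and costs by $3\delta\ell/16$. Let $\mathcal H$ be a constant below $-\max\{\kappa_0,2\delta\varepsilon\}$, which forces $\lambda_1=0$ in Definition 1. By Lemmas 5(1) and 7, the cost is $\ell$-Lipschitz and Assumptions 1–3 hold.

In unscaled units, suppose $s_N(\theta)\le\tau/2$ and $\vartheta\in\Theta$ is within $1/3$ of $\theta$. Then $s_N(\vartheta)\le4$ and $\partial_{1/3}\mathcal C(\theta)\subset\partial_{2/3}\mathcal C(\vartheta)$. By Lemma 6, the scaled distance in Definition 1 is at least $\ell\mu/1344>\varepsilon$. By Lemma 8, success probability $3/4$ therefore requires, on some plant, an expected number of rollouts above

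$$\frac Q4=\Omega\Big(\frac{(L^2+n\sigma^2)\Delta}{\delta\varepsilon^3}\Big).$$

For the logarithmic term, run the algorithm on the reference plant, and count its output as one more point. Both gradients equal $-2\varepsilon$, so every $(\delta,\varepsilon)$-FJ point is at least $\delta$. Fix $i$ with $b_i<\delta$. With probability at least $3/4$, some point exceeds $b_i$. With the same random choices, the first such point is also chosen on plant $i$. It therefore exceeds $b_{i+1}$ with probability at most $1/4$.

Thus each of the disjoint intervals $(b_i,b_{i+1}]$ contains a point with probability at least $1/2$. There are at least $\frac L{4\varepsilon}\log(1+2\delta\varepsilon/\kappa_0)$ such intervals. The expected number of rollouts on the reference plant is at least

$$\frac L{8\varepsilon}\log\Big(1+\frac{2\delta\varepsilon}{\kappa_0}\Big)-1.$$

Since $Q/4\ge1/4$, the larger of the two lower bounds is at least a constant times (7). ∎

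## 8 Conclusions and Future Work

We determined, up to absolute constants, the worst-case number of rollouts needed to tune a nonsmooth policy safely with an inexact model. A gradient error of $L/\sqrt n$ already gives the rate of exact gradients. Avoiding all constraint violations adds only a term logarithmic in the initial margin.

The upper bound assumes exact measurements and can use extremely small perturbations, so it does not cover noisy plants. The lower bound concerns small $\varepsilon$ and lets $n_\theta$ and $T$ grow. Noisy measurements and sharp bounds at a fixed horizon remain to be studied.

## Appendix A. Affine Approximation of Lipschitz Maps

Lipschitz maps are nearly affine at most locations and scales (Dorronsoro, 1985; see also Hytönen and Naor, 2019). We give the standard Fourier argument in the form needed for Lemma 1.

**Lemma 9.** *Let $Z$ be a $\Lambda$-Lipschitz map from $y+3\rho\mathbb B\subset\mathbb R^{n_\theta}$ to a Euclidean space, and let $0<\tau\le1\le\Lambda$. Put*

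$$R_h(\vartheta,w)=\frac{Z(\vartheta+hw)-Z(\vartheta)}h-\nabla Z^h(\vartheta)w.$$

*Then, for $\vartheta\sim U(y+\rho\mathbb B)$,*

$$\sum_{j\ge1}\mathbb P\Big(\max_{w\in\mathbb B}\|R_{2^{-j}\rho}(\vartheta,w)\|>\tau\Big)\le(n_\theta+2)^3(27\Lambda/\tau)^{n_\theta+2}.$$

*Proof.* By translation and scaling, assume $y=0$, $\rho=1$ and $Z(0)=0$. Multiply $Z$ by $\min\{1,(3-\|\vartheta\|)_+\}$. The new map is $4\Lambda$-Lipschitz, supported in $3\mathbb B$, and unchanged on $2\mathbb B$.

For fixed $w\in\mathbb B$, the operator $Z\mapsto R_h(\cdot,w)$ has Fourier multiplier

$$\frac{e^{ih\langle\omega,w\rangle}-1}h-i\langle\omega,w\rangle\,\mathbb E_{v\sim U(\mathbb B)}e^{ih\langle\omega,v\rangle}.$$

Taylor's formula bounds its modulus by $2h\|\omega\|^2$. The divergence theorem, applied to the second term, bounds the modulus by $(n_\theta+2)/h$. Its squared moduli at $h=2^{-j}$ therefore sum to at most $3(n_\theta+2)^2\|\omega\|^2$. By Plancherel's theorem,

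$$\sum_j\mathbb E\|R_{2^{-j}}(\vartheta,w)\|^2\le\frac{3(n_\theta+2)^2}{\operatorname{vol}\mathbb B}\int\|\nabla Z\|_F^2\le48(n_\theta+2)^3\,3^{n_\theta}\Lambda^2.$$

For $\vartheta\in\mathbb B$, the map $w\mapsto R_h(\vartheta,w)$ is $2\Lambda$-Lipschitz on $\mathbb B$. Choose a $\tau/(4\Lambda)$-net of $\mathbb B$ with at most $(9\Lambda/\tau)^{n_\theta}$ points. If the maximum exceeds $\tau$, then $\|R_h\|>\tau/2$ at some net point. Markov's inequality and a union bound over the net give the claim. ∎
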